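# Local asymptotic normality for discretely observed diffusions with measurable coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ergodic diffusion with unknown drift and diffusion matrix is observed at times $0,\Delta,\dots,n\Delta$, where $\Delta>0$ is fixed. We prove the nonparametric LAN expansion without assuming smooth coefficients, a bounded or regular state space, or a spectral gap. In dimension one it holds for every ergodic diffusion with scale and speed densities, and the Fisher information obeys a bound with an absolute constant. In higher dimensions it holds for reversible, and more generally sectorial, diffusions whenever the logarithm of a local ellipticity radius is integrable under the invariant law. For $d\ge3$ no weaker moment condition on this radius suffices, even with a spectral gap. The main tool is a dimension-free inequality that bounds the Fisher information by a conditional mutual information.

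## 1. Introduction

Let $(X_t:t\ge0)$ be an ergodic diffusion in an open set $\mathcal O\subseteq\mathbb R^d$, formally given by
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,$$
with reflection at the boundary. Both coefficients are unknown, and we observe the low frequency sample
$$X^{(n)}=(X_0,X_\Delta,\dots,X_{n\Delta}),\qquad \Delta>0\text{ fixed}.$$

For scalar reflected diffusions, minimax rates in this scheme are due to Gobet, Hoffmann and Reiß [8], and posterior contraction rates to Nickl and Söhl [13]. Nickl [12] proved consistency for multidimensional diffusions in divergence form. Efficiency theory needs in addition the local asymptotic normality (LAN) of the model. At high frequency, Gobet [7] established it for smooth parametric models.

The nonparametric LAN expansion at low frequency is due to Wang [18]. There $\mathcal O=(0,1)$, $\sigma=\sqrt2$, and the drift and its perturbations are $C^1$ and vanish at the endpoints. Giordano and Wang [5] later proved Fréchet differentiability of the transition densities in a scalar $C^2$ conductivity, on smooth bounded convex domains with $d\le3$. Both proofs use parabolic regularity theory, in models whose transition densities are bounded above and away from zero. Perturbations covered by Girsanov's theorem can also be treated by conditioning the likelihood of the whole path, in the spirit of Le Cam and Yang [10]. That route is not available when the diffusion matrix changes, or when the drift is perturbed by a distribution, because the path laws are then singular in general.

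This paper proves the LAN expansion jointly in all coefficients, for measurable coefficients and perturbations, and uniformly over bounded sets of directions.

- For $d=1$, nothing is assumed beyond the existence of scale and speed densities and the finiteness of the speed measure. For the drift model of [18], this includes all $b,h\in L^1(0,1)$, and hence the extension to $H^1$ suggested there.
- For $d\ge2$, the domain may be any connected open set. We assume one logarithmic moment and, for non-reversible processes, a sector condition.
- For $d\ge3$, the logarithmic moment cannot be replaced by any weaker one.

At this level of generality the score is a quotient of two functions, and we have no pointwise control of either. Two arguments replace the usual heat kernel bounds.

The first bounds the Fisher information by the entropy that the semigroup dissipates. A change of the diffusion matrix acts on the marginals like a drift proportional to the logarithmic gradient of the density, as in Bogachev, Röckner and Shaposhnikov [3]. From a point mass the dissipated entropy is infinite. We avoid this by cutting the sampling interval in half and treating the two halves in opposite time directions. A different splitting of time appears in Ren and Wang [15], and entropy increments are used to compare stationary transition kernels in [1].

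The second argument turns this bound into differentiability. The semigroup is analytic in the coefficients, as in Kato's theory [9], and it preserves positivity. Glaeser's inequality [6] for non-negative functions then controls the score where the density is small.

Section 2 contains the results and derives the LAN expansion from the differentiability theorem, which is proved in Section 3. Section 4 supplies the entropy estimates, and Section 5 the counterexample.

## 2. Main results

### 2.1. A general diffusion model

Fix a connected open set $\mathcal O\subseteq\mathbb R^d$, a probability density $\mu>0$ on $\mathcal O$, and a measurable field $a$ of symmetric positive definite matrices. We assume that $\mu a$ and $(\mu a)^{-1}$ are locally integrable. We identify $\mu$ with its measure, write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, and set
$$Du=a^{1/2}\nabla u,\qquad \mathcal F=\big\{u\in W^{1,1}_{\rm loc}(\mathcal O):\ \|u\|_{\mathcal F}^2:=\|u\|_2^2+\|Du\|_2^2<\infty\big\}.$$
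Let $\mathbb M$ be the space of vector fields $\beta$ such that
$$\|\beta\|_{\mathbb M}:=\sup_{\|v\|_{\mathcal F}\le1}\|v\beta\|_2<\infty,\qquad \int\beta\cdot Du\,d\mu=0\quad\text{for all }u\in\mathcal F .$$

The parameter is a triple $\theta=(m,c,\beta)$ in $\mathbb B=L^\infty\times L^\infty(\mathcal O;\mathbb R^{d\times d})\times\mathbb M$. The norm $\|\theta\|$ is the maximum of the three norms, and matrices carry the operator norm. For $K\ge1$ put
$$\Theta_K=\Big\{\theta:\ \|\theta\|\le K,\ \ m\ge K^{-1},\ \ c\xi\cdot\xi\ge K^{-1}|\xi|^2\ \ \forall\xi,\ \ \int m\,d\mu=1\Big\},\qquad\Theta=\bigcup_K\Theta_K .$$
The space of directions is $\mathbb H=\{h=(\dot m,\dot c,\dot\beta)\in\mathbb B:\int\dot m\,d\mu=0\}$.

For $\theta\in\Theta$ let $\mu_\theta=m\mu$, and consider on $L^2(\mu_\theta)$ the form
$$\mathcal E_\theta(u,v)=\int\big(c\,Du\cdot Dv-v\,\beta\cdot Du\big)\,d\mu,\qquad u,v\in\mathcal F .$$
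It generates a Markov semigroup $(P_{t,\theta})$ with invariant law $\mu_\theta$, see Section 3.1. The generator is the weak form of
$$\mathcal L_\theta u=\frac1{m\mu}\nabla\cdot\big(\mu\,a^{1/2}c\,a^{1/2}\nabla u\big)+\frac1m\,a^{1/2}\beta\cdot\nabla u$$
with reflecting boundary conditions. Under $\mathbb P_\theta$, $(X_t)$ is the stationary Markov process with this semigroup, and $\mathbb P^n_\theta$ denotes the law of $X^{(n)}$.

Thus $m$ varies the invariant density, $c$ the diffusion matrix, and $\beta$ the irreversible part of the drift. A generator $\nabla\cdot(a\nabla u)+b\cdot\nabla u$ with smooth coefficients and invariant density $\mu$ corresponds to $\theta=(1,I,\beta)$ with $a^{1/2}\beta=b-a\nabla\log\mu$. The finiteness of $\|\beta\|_{\mathbb M}$ is the sector condition. It holds if $\beta$ is bounded, and in particular for every reversible diffusion.

Define the *ellipticity radius* $\varrho(x)$ as the supremum of all $\varrho\in(0,1]$ such that
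$$B(x,\varrho)\subseteq\mathcal O,\qquad \varrho\le\mu\le\varrho^{-1}\ \text{ and }\ a\ge\varrho I\quad\text{a.e. on }B(x,\varrho),$$
with $\sup\emptyset=0$. Our only further assumption is the following.

**Condition (A).** Either $d=1$, or $\displaystyle\int\log(1/\varrho)\,d\mu<\infty$.

Under (A), Proposition 7 below shows that for every $t>0$
$$P_{t,\theta}f(x)=\int r_{t,\theta}(x,y)f(y)\,d\mu_\theta(y),\qquad r_{t,\theta}>0\ \text{ a.e.}$$
The transition density with respect to $\mu$ is $p_{t,\theta}(x,y)=r_{t,\theta}(x,y)m(y)$. The same proposition shows that the conditional mutual information
$$\mathcal J_\theta:=I(X_{\Delta/2};X_\Delta\mid X_0)=\mathbb E_\theta\log\frac{r_{\Delta/2,\theta}(X_{\Delta/2},X_\Delta)}{r_{\Delta,\theta}(X_0,X_\Delta)}$$
is finite.

### 2.2. Differentiability of the transition densities

**Theorem 1.** *Assume (A) and let $\Delta>0$. The map $\theta\mapsto\sqrt{p_{\Delta,\theta}}$ is continuously Fréchet differentiable from $\Theta$ to $L^2(\mu\otimes\mu)$. Write its derivative in the direction $h\in\mathbb H$ as $\frac12(A_\theta h)\sqrt{p_{\Delta,\theta}}$, and set*
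$$\|h\|^2_{LAN}=\mathbb E_\theta\big[A_\theta h(X_0,X_\Delta)^2\big].$$

*(i) We have $\mathbb E_\theta[A_\theta h(X_0,X_\Delta)\mid X_0]=0$. The variables $A_\theta h(X_0,X_\Delta)^2$, $\|h\|\le1$, are uniformly integrable under $\mathbb P_\theta$.*

*(ii) For $\theta\in\Theta_K$, with a constant depending only on $K$ and $\Delta$,*
$$\|h\|_{LAN}^2\le C\,(1+\mathcal J_\theta)\,\|h\|^2.\tag{1}$$

*(iii) If $d=1$, then $\mathbb M=\{0\}$, and with an absolute constant $C_0$,*
$$\|h\|_{LAN}\le C_0\big(\|\dot m/m\|_\infty+\|\dot c/c\|_\infty\big).\tag{2}$$

The constant in (1) does not depend on $d$, $\mathcal O$, $\mu$ or $a$. The linear growth in $\mathcal J_\theta$ is optimal: for reflected Brownian motion in $(0,1)^d$ and $h=(0,I,0)$, both $\|h\|^2_{LAN}$ and $\mathcal J_\theta$ are proportional to $d$.

The score operator $A_\theta$ is given by (12) and (15) below. The derivative is in quadratic mean, whereas those of [5, 18] hold pointwise under their stronger assumptions.

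### 2.3. LAN expansion

**Theorem 2 (LAN expansion).** *Assume (A), and let $\theta\in\Theta$ and $\Delta>0$. For every bounded sequence $(h_n)$ in $\mathbb H$,*
$$\log\frac{d\mathbb P^n_{\theta+h_n/\sqrt n}}{d\mathbb P^n_\theta}(X^{(n)})=\frac1{\sqrt n}\sum_{i=1}^nA_\theta h_n(X_{(i-1)\Delta},X_{i\Delta})-\frac12\|h_n\|_{LAN}^2+o_{\mathbb P_\theta}(1).\tag{3}$$
*For every $h\in\mathbb H$, under $\mathbb P_\theta$,*
$$\frac1{\sqrt n}\sum_{i=1}^nA_\theta h(X_{(i-1)\Delta},X_{i\Delta})\xrightarrow{\,d\,}N\big(0,\|h\|^2_{LAN}\big).\tag{4}$$

The next theorem shows that the moment in (A) is the right one when $d\ge3$.

**Theorem 3.** *Let $d\ge3$, and let $\psi:[0,\infty)\to[0,\infty)$ be non-decreasing with $\psi(u)/u\to0$ as $u\to\infty$. There is a triple $(\mathcal O,\mu,a)$, with $a$ scalar and $\mu,a$ locally bounded above and away from zero, such that*
$$\int\psi\big(\log(1/\varrho)\big)\,d\mu<\infty$$
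*and the following holds for $\theta=(1,I,0)$ and $h=(0,I,0)$. The generator $\mathcal L_\theta$ has a spectral gap, and for every $\Delta>0$,*
$$\limsup_{n\to\infty}\ \sup_E\big|\mathbb P^n_{\theta+h/\sqrt n}(E)-\mathbb P^n_\theta(E)\big|=1 .$$

LAN implies contiguity, so it fails here, although the perturbation only multiplies the generator by a constant. We do not know whether the moment condition can be dropped when $d=2$.

### 2.4. Examples and statistical consequences

*Scalar diffusions.* Let $\mathcal O$ be any interval, and consider the generator $au''+bu'$ with measurable $a>0$ and $b/a\in L^1_{\rm loc}$. Let $B$ be a primitive of $b/a$. If the speed density $e^B/a$ is integrable, we normalise it to obtain $\mu$, and Theorem 2 applies. More generally, $B$ may be any measurable function with $e^{\pm B}\in L^1_{\rm loc}$ and $e^B/a\in L^1$. This allows distributional drifts.

For bounded measurable $G$ and $H$, replacing $(a,B)$ by $(ae^{\eta G},B+\eta H)$ gives the parameter
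$$\theta_\eta=\big(e^{\eta(H-G)},\,e^{\eta H},\,0\big)\Big/\int e^{\eta(H-G)}d\mu .$$
The sequence $h_n=\sqrt n(\theta_{1/\sqrt n}-\theta_0)$ converges in $\mathbb H$, so (3) and (4) give LAN along this curve. The main theorem of [18] is the case $\mathcal O=(0,1)$, $a=1$, $G=0$ and $B',H'\in C^1_0$.

*Bounded domains.* Suppose $\mu$ is bounded above and away from zero, and $a\ge\lambda I$ for some $\lambda>0$. Then (A) holds as soon as $\log\operatorname{dist}(\cdot,\partial\mathcal O)$ is integrable. This includes all bounded Lipschitz domains in all dimensions.

*The whole space.* Let $\mathcal O=\mathbb R^d$, $a\ge\lambda I$ and $\mu=e^{V+B}$, where $B$ is bounded and $|\nabla V|$ grows at most polynomially. Then (A) holds if $\int\log(2+|x|)\,d\mu<\infty$, so heavy tails are allowed. Indeed,
$$\log(1/\varrho(x))\le C\log(2+|x|)+|V(x)|.$$
We have $V\le C\log(2+|x|)$ because every ball has mass at most one. The negative part of $V$ is $\mu$-integrable because $\mu\log_+(1/\mu)\le\mu\log(1/g)+g$ for $g=(2+|x|)^{-d-1}$.

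In all these models, Theorem 2 supplies the hypothesis of the convolution and local asymptotic minimax theorems (cf. [17, Chapter 25]). The information bound for a differentiable real functional of $\theta$ is the squared dual norm of its derivative with respect to $\|\cdot\|_{LAN}$. We do not study the attainment of these bounds.

### 2.5. Proof of the LAN expansion

Given Theorem 1, we follow Le Cam's classical argument; see [17, Theorem 7.2] and, for Markov chains, [16].

*Proof of Theorem 2.* We first prove a law of large numbers. If the variables $g_n(X_0,X_\Delta)$ are uniformly integrable, then
$$\frac1n\sum_{i=1}^ng_n(X_{(i-1)\Delta},X_{i\Delta})-\mathbb E_\theta\, g_n(X_0,X_\Delta)\to0\quad\text{in }L^1(\mathbb P_\theta).\tag{5}$$
By truncation we may assume $|g_n|\le1$. The Markov property then bounds the variance of the average by
$$\frac3n+\frac2{n^2}\sum_{l=1}^n\Big\|\sum_{k=1}^l(r_{k\Delta,\theta}-1)\Big\|_{L^1(\mu_\theta\otimes\mu_\theta)}.$$
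The chain is ergodic because $r_{\Delta,\theta}>0$. Apply the mean ergodic theorem in $L^1(\mu_\theta)$ to $r_{\Delta,\theta}(\cdot,y)$, and then dominated convergence in $y$. This shows that the $l$-th norm is $o(l)$, and (5) follows.

Now put
$$Z_{n,i}=2\Big(\sqrt{p_{\Delta,\theta+h_n/\sqrt n}\big/p_{\Delta,\theta}}-1\Big)(X_{(i-1)\Delta},X_{i\Delta}),\qquad Y_{n,i}=A_\theta h_n(X_{(i-1)\Delta},X_{i\Delta}).$$
By Theorem 1, $\mathbb E_\theta(\sqrt nZ_{n,1}-Y_{n,1})^2\to0$, and the variables $nZ_{n,1}^2$ are uniformly integrable. Hence $\max_i|Z_{n,i}|\to0$ in probability. Write $\mathbb E_{i-1}$ for conditional expectation given $X_0,\dots,X_{(i-1)\Delta}$. By (5), both $\sum_iZ_{n,i}^2$ and $\sum_i\mathbb E_{i-1}Z_{n,i}^2$ equal $\|h_n\|_{LAN}^2+o_{\mathbb P_\theta}(1)$.

Since $\mathbb E_{i-1}(1+Z_{n,i}/2)^2=1$, we have $\mathbb E_{i-1}Z_{n,i}=-\frac14\mathbb E_{i-1}Z_{n,i}^2$. Orthogonality of martingale differences therefore gives
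$$\sum_iZ_{n,i}=\frac1{\sqrt n}\sum_iY_{n,i}-\frac14\|h_n\|^2_{LAN}+o_{\mathbb P_\theta}(1).$$
The initial state contributes $O(n^{-1/2})$ to the log-likelihood ratio. The transitions contribute
$$\sum_i2\log(1+Z_{n,i}/2)=\sum_iZ_{n,i}-\frac{1+o_{\mathbb P_\theta}(1)}4\sum_iZ_{n,i}^2 .$$
This proves (3). Statement (4) is the central limit theorem for stationary ergodic square-integrable martingale differences [2]. ∎

## 3. Local approximation of transition densities

We first study the derivative of $P_{t,\theta}f$ for bounded $f\ge0$. We then take for $f$ a truncated transition density and remove the truncation. The index $\theta$ is often omitted, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mu_\theta)$.

### 3.1. Preliminaries and notation

Since $(\mu a)^{-1}$ is locally integrable, $\|Du\|_2$ controls $\nabla u$ in $L^1_{\rm loc}$. With the Poincaré inequality on balls, this shows that $\mathcal F$ is complete. It contains $C_c^\infty(\mathcal O)$ and the constants, and its bounded elements form a dense algebra.

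For $\beta\in\mathbb M$, the product rule and density give $\int v\,\beta\cdot Du\,d\mu=-\int u\,\beta\cdot Dv\,d\mu$ on $\mathcal F$. Thus $\mathcal E_\theta$ is bounded on $\mathcal F$, and $\mathcal E_\theta(u,u)\ge K^{-1}\|Du\|_2^2$ for $\theta\in\Theta_K$. It therefore generates an analytic contraction semigroup on $L^2(\mu_\theta)$. The adjoint semigroup is
$$P^*_{t,\theta}=P_{t,\theta^*},\qquad\theta^*=(m,c^\top,-\beta).$$
The set $\Theta_K$ is convex and invariant under $\theta\mapsto\theta^*$.

We use two criteria from [14, Chapter 2]. First, the semigroup preserves positivity if $u_+\in\mathcal F$ and $\mathcal E_\theta(u_+,u_-)\le0$ for all $u\in\mathcal F$. Here $\mathcal E_\theta(u_+,u_-)=0$. Second, if $1_E\mathcal F\subseteq\mathcal F$ holds only when $E$ or its complement is null, then
$$P_tf>0\ \text{ a.e.}\qquad\text{for all }t>0\text{ and all non-zero }f\ge0.\tag{6}$$
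This applies because an indicator in $W^{1,1}_{\rm loc}$ of a connected set is constant. Finally $P_t1=P_t^*1=1$, so $P_t$ is a Markov operator preserving $\mu_\theta$.

**Lemma 4.** *Let $t>0$ and $\theta\in\Theta$. The map $\theta'\mapsto P_{t,\theta'}$ extends to a bounded holomorphic map from a complex ball around $\theta$ to the bounded operators on $L^2(\mu)$. Let $\dot P_t=\dot P_{t,\theta}[h]$ be its derivative in the direction $h$. For $f,g\in L^2(\mu)$ put $w_s=P_sf$ and $u_s=P^*_{t-s}g$.*

*If $h=(0,\dot c,\dot\beta)$, then*
$$\langle\dot P_tf,g\rangle=-\int_0^t\!\!\int(\dot c\,Dw_s+w_s\dot\beta)\cdot Du_s\,d\mu\,ds.\tag{7}$$
*If $h=(\dot m,0,0)$ and $H=\dot m/m$, then*
$$\dot P_tf=P_t(Hf)-P_{t/2}(Hw_{t/2})-\int_0^{t/2}\mathcal LP_{t-s}(Hw_s)\,ds-\int_{t/2}^tP_{t-s}(H\mathcal Lw_s)\,ds.\tag{8}$$

*Proof.* Let $T_\theta(z):\mathcal F\to\mathcal F^*$ be the operator of the sesquilinear form $z\langle u,v\rangle+\mathcal E_\theta(u,v)$. The numbers $\langle u,u\rangle+\mathcal E_\theta(u,u)$ lie in a sector of half-angle less than $\pi/2$, and their modulus is comparable to $\|u\|^2_{\mathcal F}$. Put $\|u\|_z^2=|z-1|\,\|u\|_2^2+\|u\|^2_{\mathcal F}$.

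By the Lax–Milgram lemma there is $\phi>\pi/2$ such that $T_\theta(z)$ is invertible on the sector $|\arg(z-1)|\le\phi$. The inverse is uniformly bounded with respect to $\|\cdot\|_z$ and its dual norm. In the same norms, $\theta'\mapsto T_{\theta'}(z)$ is linear and bounded uniformly in $z$. Let $\Gamma$ be the boundary of the sector. A Neumann series in
$$P_{t,\theta'}f=\frac1{2\pi i}\int_\Gamma e^{zt}\,T_{\theta'}(z)^{-1}(m'f)\,dz$$
gives the holomorphic extension.

Write $P^\epsilon$ for the semigroup at $\theta+\epsilon h$. If $\dot m=0$, differentiating $s\mapsto\langle P_s^\epsilon f,u_s\rangle$ gives
$$\langle(P^\epsilon_t-P_t)f,g\rangle=-\epsilon\int_0^t\!\!\int\big(\dot c\,DP^\epsilon_sf+(P^\epsilon_sf)\dot\beta\big)\cdot Du_s\,d\mu\,ds .$$
By the energy identity, $P^\epsilon_\cdot f$ is bounded in $L^2(0,t;\mathcal F)$, so it converges weakly to $w$ in that space as $\epsilon\to0$. This gives (7).

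If $h=(\dot m,0,0)$, the perturbed generator is $(1+\epsilon H)^{-1}\mathcal L$, with the same domain as $\mathcal L$. For $f$ in this domain, Duhamel's formula gives $\dot P_tf=-\int_0^tP_{t-s}(H\partial_sw_s)\,ds$. Integration by parts on $[0,t/2]$ yields (8), which extends to $L^2(\mu)$ by continuity. ∎

### 3.2. Estimates for bounded initial data

For bounded $f\ge0$ define
$$N_t(f)=\int\big(f\log f-P_tf\log P_tf\big)\,d\mu_\theta+\int f\,d\mu_\theta .$$
The first integral is the entropy dissipated up to time $t$. It is non-negative by Jensen's inequality. Hence $N_s(f)\le N_t(f)$ and $N_{t-s}(P_sf)\le N_t(f)$ for $s\le t$. Moreover,
$$N_t(Hf)\le2N_t(f)\qquad\text{if }0\le H\le1.\tag{9}$$
To see this, use $0\le(x+y)\log(x+y)-x\log x-y\log y\le(x+y)\log2$. It shows that the dissipated entropies of $Hf$ and $(1-H)f$ add up to at most that of $f$ plus $\log2\int f\,d\mu_\theta$.

**Lemma 5.** *For $\theta\in\Theta_K$, $h\in\mathbb H$ and bounded $f\ge0$, with the convention $0/0=0$,*
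$$\int\frac{(\dot P_tf)^2}{P_tf}\,d\mu_\theta\le C\|h\|^2N_t(f).$$
*The constant depends only on $K$ and an upper bound for $t$. If $\mathbb M=\{0\}$, it depends only on $K$.*

*Proof.* It suffices to treat the two types of direction in Lemma 4. Since $\dot P_t1=0$, in each case we may replace $f$ by $f+\delta$ and let $\delta\downarrow0$ at the end. So assume $f\ge\delta>0$.

*1. Directions $(0,\dot c,\dot\beta)$.* Let $g$ be bounded, and let $w_s,u_s$ be as in Lemma 4. These functions are uniformly bounded, and $w_s\ge\delta$. The chain rule gives, for $0<s<t$,
$$\frac d{ds}\int w_s\log w_s\,d\mu_\theta=-\mathcal E_\theta(w_s,\log w_s)=-\int\frac{c\,Dw_s\cdot Dw_s}{w_s}\,d\mu,$$
$$\frac d{ds}\int w_su_s^2\,d\mu_\theta=-\mathcal E_\theta(w_s,u_s^2)+2\mathcal E_\theta(w_su_s,u_s)=2\int w_s\,c\,Du_s\cdot Du_s\,d\mu .$$
The terms containing $\beta$ vanish, because they pair $\beta$ with $D(w_s\log w_s-w_s)$ and $D(w_su_s^2)$ respectively. Therefore
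$$\int_0^t\!\!\int\frac{|Dw_s|^2}{w_s}\,d\mu\,ds\le KN_t(f),\qquad\int_0^t\!\!\int w_s|Du_s|^2\,d\mu\,ds\le\frac K2\int g^2P_tf\,d\mu_\theta .$$
By the definition of $\|\cdot\|_{\mathbb M}$, applied with $v=\sqrt{w_s}$,
$$\int w_s|\dot\beta|^2d\mu\le\|\dot\beta\|_{\mathbb M}^2\int\Big(w_s+\frac{|Dw_s|^2}{4w_s}\Big)d\mu .$$
The Cauchy–Schwarz inequality in (7) now gives
$$\langle\dot P_tf,g\rangle^2\le C\|h\|^2N_t(f)\int g^2P_tf\,d\mu_\theta .$$
The claim follows by duality.

*2. The time derivative.* The direction $(0,c,\beta)$ rescales time, so in this direction $\dot P_s=s\mathcal LP_s$. Step 1 therefore shows, for all bounded $v\ge0$ and $0<s\le t$,
$$\int\frac{(\mathcal LP_sv)^2}{P_sv}\,d\mu_\theta\le\frac C{s^2}N_s(v).$$

*3. Directions $(\dot m,0,0)$.* The right side of (8) is linear in $H$, so we may assume $0\le H\le1$. We estimate it in the Hilbert norm $|u|_*^2=\int u^2/w_t\,d\mu_\theta$. The first two terms lie between $0$ and $w_t$, so their squared norms are at most $N_t(f)$.

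For $s\le t/2$ we have $P_{t-s}(Hw_s)\le w_t$. By Step 2 and (9),
$$|\mathcal LP_{t-s}(Hw_s)|_*^2\le Ct^{-2}N_{t-s}(Hw_s)\le2Ct^{-2}N_t(f).$$
For $s\ge t/2$ we use $(P_{t-s}u)^2\le w_t\,P_{t-s}(u^2/w_s)$ and Step 2 to get
$$|P_{t-s}(H\mathcal Lw_s)|_*^2\le\int\frac{(\mathcal Lw_s)^2}{w_s}\,d\mu_\theta\le Ct^{-2}N_t(f).$$
Minkowski's inequality completes the proof. ∎

From now on, operators applied to a function of two variables act on the first variable.

**Lemma 6.** *Fix $t>0$ and $\theta_0\in\Theta$. There is $C<\infty$ such that for all $\theta$ near $\theta_0$, all $h\in\mathbb H$ with $\|h\|\le1$, and all measurable $F:\mathcal O^2\to[0,M]$,*
$$\big\|(\dot P_tF)^2/P_tF\big\|_{L^2(\mu\otimes\mu)}\le CM .$$

*Proof.* By Lemma 4 and Cauchy's estimates, there is $\epsilon_0>0$ such that
$$P_{t,\theta+\epsilon h}F=\sum_{k\ge0}\epsilon^kF_k\quad(|\epsilon|\le\epsilon_0),\qquad\|F_k\|_{L^2(\mu\otimes\mu)}\le CM(2\epsilon_0)^{-k}.$$
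Hence $G=\sum_{k\ge0}\epsilon_0^{k-2}|F_k|$ has $L^2$-norm at most $CM$. The sum of the power series is non-negative for real $\epsilon$. Using rational $\pm\epsilon$ and continuity, we obtain almost everywhere
$$|F_1|\le F_0/\epsilon+\epsilon G\qquad\text{for all }0<\epsilon\le\epsilon_0 .$$
If $F_0>0$, choose $\epsilon=(F_0/G)^{1/2}\le\epsilon_0$. If $F_0=0$, let $\epsilon\to0$. In both cases $F_1^2\le4F_0G$. ∎

### 3.3. Proof of Theorem 1

Let $t>0$, write $(X,Z,Y)=(X_0,X_t,X_{2t})$, and define
$$\iota_{t,\theta}=\log\frac{r_{t,\theta}(Z,Y)}{r_{2t,\theta}(X,Y)} .$$
By Proposition 7, whose proof uses only the facts stated before Lemma 4, these variables are uniformly integrable over $\theta\in\Theta_K$. For functions of two variables put
$$|F|_\theta^2=\iint\frac{F^2}{r_{2t,\theta}}\,d\mu_\theta\,d\mu_\theta .$$
This norm dominates that of $L^1(\mu_\theta\otimes\mu_\theta)$. Throughout the proof, $\|h\|\le1$.

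*1. Removing the truncation.* Let $\chi:\mathcal O^2\to[0,1]$ be such that $\chi r_t$ is bounded. Inside expectations write $\chi=\chi(Z,Y)$, and put $\alpha=\mathbb E\chi$ and $\bar\chi=\mathbb E[\chi\mid X,Y]$. Then $P_t(\chi r_t)=\bar\chi\,r_{2t}$, and
$$\begin{aligned}\int N_t\big((\chi r_t)(\cdot,y)\big)\,d\mu_\theta(y)&=\mathbb E[\chi\,\iota_t]+\mathbb E[\chi\log\chi]-\mathbb E[\bar\chi\log\bar\chi]+\alpha\\&\le\mathbb E[\chi\,\iota_t]+\alpha\log(e/\alpha),\end{aligned}$$
by Jensen's inequality. Apply Lemma 5 for each $y$ and use $\bar\chi\le1$. This gives
$$|\dot P_t(\chi r_t)|_\theta^2\le C\big(\mathbb E[\chi\,\iota_t]+\alpha\log(e/\alpha)\big).\tag{10}$$

Set $\alpha_\theta(M)=\mathbb P_\theta(r_t(Z,Y)>M)$ and
$$\varepsilon_\theta(M)=\mathbb E_\theta\big[|\iota_t|\,1\{r_t(Z,Y)>M\}\big]+\alpha_\theta(M)\log\big(e/\alpha_\theta(M)\big).$$
This tends to zero as $M\to\infty$. Taking $\chi r_t=r_t\wedge M'-r_t\wedge M$ in (10) shows that $\dot P_t(r_t\wedge M)$ is Cauchy in $|\cdot|_\theta$. Call the limit $U_\theta h$. Using also $\chi r_t=r_t\wedge M$, we obtain
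$$|U_\theta h-\dot P_t(r_t\wedge M)|^2_\theta\le C\varepsilon_\theta(M),\qquad|U_\theta h|_\theta^2\le C(1+\mathbb E_\theta\iota_{t,\theta}).\tag{11}$$

*2. Identifying the derivative.* The operator $R_t=P_tm^{-1}$ has kernel $r_t$ with respect to $\mu$. We have $R_{2t}=R_tmR_t$ and $R_tm=P_{t,\theta}$, and $mR_t$ is the $L^2(\mu)$-transpose of $P_{t,\theta^*}$. By the product rule,
$$\dot R_{2t}=\dot P_{t,\theta}[h]\,R_{t,\theta}+\big(\dot P_{t,\theta^*}[h^*]\,R_{t,\theta^*}\big)^\top-R_t\,\dot m\,R_t,\qquad h^*=(\dot m,\dot c^\top,-\dot\beta).$$
For bounded $g$, the functions $\int(r_t\wedge M)(\cdot,y)g(y)\,d\mu(y)$ converge boundedly to $R_tg$. So $U_\theta h$ is the kernel of $\dot P_tR_t$ when tested against bounded functions. In the same sense, $\dot R_{2t}$ has kernel
$$\dot r_\theta h(x,y)=U_\theta h(x,y)+U_{\theta^*}h^*(y,x)-\int r_t(x,z)\,\dot m(z)\,r_t(z,y)\,d\mu(z).\tag{12}$$
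The last term is at most $Kr_{2t}$ in absolute value. By (11),
$$|\dot r_\theta h|^2_\theta\le C\big(1+\mathbb E_\theta\iota_{t,\theta}+\mathbb E_{\theta^*}\iota_{t,\theta^*}\big),\tag{13}$$
and the right side is bounded on $\Theta_K$.

Let $F$ be a finite linear combination of indicators of measurable rectangles. We have shown that $\theta\mapsto\iint Fr_{2t,\theta}\,d\mu\,d\mu$ has derivative $\iint F\,\dot r_\theta h\,d\mu\,d\mu$. Such functions with $|F|\le1$ determine the $L^1$-norm. Hence $\theta\mapsto r_{2t,\theta}$ is Lipschitz from $\Theta_K$ to $L^1(\mu\otimes\mu)$. This holds for every $t>0$.

*3. Continuity and uniform integrability.* From now on $t=\Delta/2$. Fix $\theta_0\in\Theta$; it has a neighbourhood contained in some $\Theta_K$. By Step 2, $r_{t,\theta}\to r_{t,\theta_0}$ in $L^1$ as $\theta\to\theta_0$. Thus $\lim_M\limsup_{\theta\to\theta_0}\alpha_\theta(M)=0$. The uniform integrability of $\iota_{t,\theta}$ then gives
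$$\lim_{M\to\infty}\ \limsup_{\theta\to\theta_0}\ \varepsilon_\theta(M)=0 .$$

For fixed $M$ we have $r_{t,\theta}\wedge M\to r_{t,\theta_0}\wedge M$ in $L^2$. By Lemma 4, $\dot P_{t,\theta}[h](r_{t,\theta}\wedge M)$ converges in $L^2$ too, uniformly in $h$. With (11), this shows $U_\theta h\to U_{\theta_0}h$ in $L^1$, uniformly in $h$. The same holds for the second term of (12). It holds for the third term because the marginals of $r_t$ with respect to $\mu$ are at most $K$.

So $\theta\mapsto\dot r_\theta$ is continuous in the operator norm from $\mathbb H$ to $L^1$. By Step 2,
$$r_{\Delta,\theta+h}-r_{\Delta,\theta}=\int_0^1\dot r_{\theta+\tau h}h\,d\tau\qquad\text{in }L^1(\mu\otimes\mu),$$
whenever $\theta,\theta+h\in\Theta$.

Next, $P_t(r_t\wedge M)\le r_\Delta$. Lemma 6 and (11) therefore give, for $\theta$ near $\theta_0$, $M\ge1$ and measurable $E\subseteq\mathcal O^2$,
$$\iint_E\frac{(\dot r_\theta h)^2}{r_{\Delta,\theta}}\,d\mu\,d\mu\le C\Big(M\,(\mu\otimes\mu)(E)^{1/2}+\varepsilon_\theta(M)+\varepsilon_{\theta^*}(M)+\iint_Er_{\Delta,\theta}\,d\mu\,d\mu\Big).\tag{14}$$

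*4. The square root.* Put $S_\theta h=\dot r_\theta h/(2\sqrt{r_{\Delta,\theta}})$. Let $\theta_k\to\theta_0$ and $\|h_k\|\le1$. By Step 3 and the positivity of $r_{\Delta,\theta_0}$, the difference $S_{\theta_k}h_k-S_{\theta_0}h_k$ tends to zero in measure. By (14), its squares are uniformly integrable. Vitali's theorem shows that $\theta\mapsto S_\theta$ is continuous in the operator norm from $\mathbb H$ to $L^2(\mu\otimes\mu)$.

By Step 3 and Fubini's theorem, $\tau\mapsto r_{\Delta,\theta+\tau h}(x,y)$ has an absolutely continuous version for almost every $(x,y)$. Apply the chain rule to $(r_{\Delta,\theta+\tau h}+\delta)^{1/2}$ and let $\delta\downarrow0$. Dominated convergence gives
$$\sqrt{r_{\Delta,\theta+h}}-\sqrt{r_{\Delta,\theta}}=\int_0^1S_{\theta+\tau h}h\,d\tau .$$
So $\theta\mapsto\sqrt{r_{\Delta,\theta}}$ is continuously differentiable in $L^2$. Multiplying by $\sqrt{m(y)}$, the same holds for $\sqrt{p_{\Delta,\theta}}$, and
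$$A_\theta h(x,y)=\frac{\dot r_\theta h(x,y)}{r_{\Delta,\theta}(x,y)}+\frac{\dot m(y)}{m(y)}.\tag{15}$$

*5. Assertions (i)–(iii).* Differentiating $\int p_{\Delta,\theta}(x,y)\,d\mu(y)=1$ in $L^1$ gives the conditional centring. Uniform integrability follows from (14), since the law of $(X_0,X_\Delta)$ is equivalent to $\mu\otimes\mu$.

Both expectations in (13) equal $\mathcal J_\theta$. For $d=1$ this is because $\theta^*=\theta$. For $d\ge2$, the mutual informations are finite by Proposition 7, and both expectations equal $I(X_0;X_t)-I(X_0;X_{2t})$. The constant in (13) comes only from Lemma 5 and $K$. This proves (1).

Finally let $d=1$. Replace the reference pair $(\mu,a)$ by $(m\mu,ac/m)$. Then $\theta$ becomes $(1,1,0)\in\Theta_1$, and $h$ becomes $(\dot m/m,\dot c/c,0)$. By Proposition 7, $\mathbb M=\{0\}$ and $\mathcal J_\theta$ is bounded by an absolute constant. The constant of Lemma 5 is then absolute as well, and (2) follows. ∎

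## 4. Entropy estimates for $(P_{t,\theta}:t\ge0)$

**Proposition 7.** *Assume (A), and let $t>0$ and $K\ge1$. The densities $r_{t,\theta}$ exist and are positive almost everywhere, and*
$$\lim_{L\to\infty}\ \sup_{\theta\in\Theta_K}\mathbb E_\theta\big(|\iota_{t,\theta}|-L\big)_+=0 .$$
*If $d=1$, then $\mathbb M=\{0\}$ and $\mathbb E_\theta\iota_{t,\theta}^2$ is bounded by an absolute constant. If $d\ge2$, then $I(X_0;X_t)<\infty$.*

Suppose that the densities exist for all $t$. Their positivity then follows from (6) and $r_{2t}=P_tr_t$. Moreover,
$$\mathbb E_\theta e^{-\iota_t}=\iiint r_t(x,z)\,r_{2t}(x,y)\,d\mu_\theta^{\otimes3}=1 .$$
It therefore remains to prove existence and to control the positive part of $\iota_t$.

### 4.1. The scalar case

Every compactly supported $\xi\in L^2(\mu)$ equals $Du$ for some bounded $u\in\mathcal F$, because $a^{-1/2}\xi=(\mu a)^{-1/2}\mu^{1/2}\xi$ is Lebesgue integrable. Hence $\mathbb M=\{0\}$, and $P_t$ is self-adjoint. Replacing $(\mu,a)$ by $(m\mu,ac/m)$, we may assume $\theta=(1,1,0)$.

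Let $S(dx)=dx/(\mu a)$ be the scale measure, which is locally finite. Starting at a point $x_0$ and moving in both directions, cut $\mathcal O$ into consecutive intervals $I_k$ with
$$\mu(I_k)\,S(I_k)=t,$$
where $I_0$ has left endpoint $x_0$. The cut points cannot accumulate inside $\mathcal O$. If the procedure stops on one side, we keep the remaining end interval, for which the product is at most $t$. Write $\mu_k=\mu(I_k)$, and $k(x)=k$ for $x\in I_k$.

For $u\in\mathcal F$ and $x\in I_k$, comparison with the $\mu$-average of $u$ over $I_k$ gives
$$|u(x)|\le\mu_k^{-1/2}\|u\|_2+S(I_k)^{1/2}\|Du\|_2\le\mu_k^{-1/2}\big(\|u\|_2+\sqrt t\,\|Du\|_2\big).$$
By the spectral theorem, $\sqrt t\,\|DP_tf\|_2\le\|f\|_2$. So $P_t$ has a symmetric kernel with $\int r_t(x,y)^2\,d\mu(y)\le4/\mu_{k(x)}$. Define
$$\xi_1=\mu_{k(Y)}\,r_t(Z,Y),\qquad\xi_2=\frac{e^{-|k(X)-k(Y)|}}{\mu_{k(Y)}\,r_{2t}(X,Y)} .$$
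Then $\mathbb E\xi_1\le4$ and $\mathbb E\xi_2=\sum_{k,l}\mu_ke^{-|k-l|}\le3$, and
$$\iota_t=\log\xi_1+\log\xi_2+|k(X)-k(Y)| .$$

To bound the last term, define $\kappa$ by $\kappa(x_0)=0$ and $d\kappa/dS=\mu_k/t$ on $I_k$. Then $|\kappa(x)-k(x)|\le1$, and
$$\|D\kappa\|_2^2=\sum_k\mu_k^2\,S(I_k)/t^2\le1/t .$$
For $u\in\mathcal F$, the spectral theorem gives
$$\mathbb E\big(u(X)-u(Y)\big)^2=2\langle u,u-P_{2t}u\rangle\le4t\|Du\|_2^2 .$$
Apply this to truncations of $\kappa$ and use Fatou's lemma. We get $\mathbb E(\kappa(X)-\kappa(Y))^2\le4$. Thus $\mathbb E(\iota_t)_+^2$ is bounded by an absolute constant, which proves the proposition for $d=1$.

### 4.2. Higher dimensions

We use a differential inequality in the manner of Nash [11], averaged over the stationary law. After averaging, the local ellipticity constants enter only through the mean of their logarithm.

Call a dyadic cube $Q\subseteq\mathcal O$ of side $\ell\le1$ *good* if $\ell\le\mu\le1/\ell$ and $a\ge\ell I$ almost everywhere on $Q$. The maximal good cubes are disjoint. Almost every $x$ lies in one of them, whose side satisfies $\ell(x)\ge\varrho(x)/(2\sqrt d)$. So $W=3d\log(1/\ell)$ belongs to $L^1(\mu)$.

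On a cube of side $\ell$, the Gagliardo–Nirenberg inequality reads
$$\int_Q|f|^{2+4/d}dx\le C_d\int_Q\big(|\nabla f|^2+\ell^{-2}f^2\big)dx\ \Big(\int_Qf^2dx\Big)^{2/d}.$$
On a good cube, passing from $dx$ and $\nabla$ to $d\mu$ and $D$, and removing the factor $\ell^{-2}$, costs at most $\ell^{-4-2/d}\le\ell^{-6}$. Summing over the maximal good cubes gives
$$\int e^{-2W/d}|f|^{2+4/d}\,d\mu\le C_d\|f\|_{\mathcal F}^2\|f\|_2^{4/d},\qquad f\in\mathcal F.\tag{16}$$

Let $\theta\in\Theta_K$ and $\nu=\mu_\theta\otimes\mu_\theta$. Take a refining sequence of finite partitions of $\mathcal O$ into sets of positive measure, generating the Borel sets up to null sets. Let $E_j(y)$ be the cell of the $j$-th partition that contains $y$, and put
$$v_s(x,y)=\frac12+\frac{P_s1_{E_j(y)}(x)}{2\mu_\theta(E_j(y))}.$$
This is a bounded $\nu$-density, at least $1/2$, whose two marginals equal one. The constants below do not depend on $j$ or $\theta$.

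Let $\Phi(s)=\int v_s\log v_s\,d\nu\ge0$ and $J(s)=-\Phi'(s)$. By the chain rule,
$$J(s)\ge\frac4K\iint|D_x\sqrt{v_s}|^2\,d\mu(x)\,d\mu_\theta(y).$$
Apply (16) to $\sqrt{v_s(\cdot,y)}$, integrate in $y$, and use $u_+^2\le C_de^{2u/d}$. This gives
$$\int v_s\,\big(\log v_s-W(x)\big)_+^2\,d\nu\le C\big(1+J(s)\big).\tag{17}$$
Since $\int v_sW(x)\,d\nu=\int W\,d\mu_\theta$, the Cauchy–Schwarz inequality yields $\Phi\le C_1(1+\sqrt J)$. So $-\Phi'\ge\Phi^2/(4C_1^2)$ whenever $\Phi\ge2C_1$. As $\Phi$ is non-increasing, it follows that
$$\Phi(s)\le2C_1+4C_1^2/s .$$

Hence there is $s\in[t/2,t]$ with $J(s)\le2\Phi(t/2)/t\le C$. For this $s$ and every $L>0$, (17) gives
$$\int v_s\,(\log v_s-2L)_+\,d\nu\le K\int(W-L)_+\,d\mu+\frac CL.\tag{18}$$
The function $v\mapsto v(\log v-2L)_+$ is convex. By Jensen's inequality, (18) also holds with $v_t$ in place of $v_s$.

As $j$ varies, the functions $2v_t-1$ form a martingale under $\nu$, and it is uniformly integrable by (18). Its limit is a density $r_t$ of $P_t$. By Fatou's lemma, (18) holds for $(1+r_t)/2$. So $\log_+r_{t,\theta}(Z,Y)$ is uniformly integrable over $\theta\in\Theta_K$, and in particular $I(X_0;X_t)<\infty$. Finally,
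$$(\iota_t)_+\le\log_+r_t(Z,Y)+\log_+\frac1{r_{2t}(X,Y)},\qquad\mathbb E_\theta\frac1{r_{2t}(X,Y)}=1 .$$
This completes the proof of Proposition 7. ∎

## 5. Failure of the LAN property under weaker moments

We now prove Theorem 3. One transition of the random walk on $\{\pm1\}^N$ carries Fisher information of order $N$ about the speed of the walk. We realise a sequence of such walks inside one domain. Realising graph Laplacians by rooms and tubes is a classical device in spectral geometry; see Colin de Verdière [4].

Replacing $\psi$ by its least concave majorant, we may assume that it is subadditive. Choose integers $N_k\ge4^k$ with $\psi(N_k)\le2^{-k}N_k$, and put $p_k=k/N_k$. Then
$$\sum_{k\ge1}p_k\big(1+\psi(N_k)\big)<\infty,\qquad N_kp_k=k .$$
We work with a finite measure $\mu$ that is not normalised. Normalising it leaves the generator unchanged, multiplies all probabilities by one constant, and changes $\log(1/\varrho)$ by a bounded amount.

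*1. Construction.* Fix $k$, and write $N=N_k$, $p=p_k$ and $q=p2^{-N}$. Consider the graph with vertex set $\{\pm1\}^N\cup\{o\}$. Sign vectors that differ in one coordinate are joined by an edge $e$ of conductance $\gamma_e=q/2$. Each sign vector is joined to $o$ by an edge of conductance $\gamma_e=q$.

Represent $o$ by the room $R_o=(k,k+1)\times(0,1)^{d-1}$. Represent each sign vector $v$ by a cube $R_v$ of side $1/2$ inside the slab $\{k<x_1<k+1\}$, so that all these rooms have disjoint closures. For each edge $e$, join its two rooms by a thin polyhedral tube $T_e$ inside the slab. Since $d\ge3$, the tubes can be chosen with disjoint closures that meet the rooms only in their two end faces. Rooms and tubes then form a bounded Lipschitz domain $\mathcal O_k$. Let $\mathcal O$ be the union of all $\mathcal O_k$ and $(1,\infty)\times(0,1)^{d-1}$.

For a small $\eta=\eta_k\le4^{-k}$, define the coefficients on $\mathcal O_k$ as follows.

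- On each room, $\mu$ is constant, with $\mu(R_v)=q$ and $\mu(R_o)=p$, and $\mu a=1/\eta$.
- On $T_e$, $\mu=\eta$ and $\mu a$ is a constant. It is chosen so that the least value of $\int_{T_e}\mu a|\nabla u|^2dx$, among functions with traces $0$ and $1$ on the two end faces, is $\gamma_e$.

Below, $C_k$ denotes constants that depend on the geometry of $\mathcal O_k$ but on none of the $\eta_j$. We choose $\eta_k$ so small that $C_k\sqrt{\eta_k}\le p_k/k$ for each of the finitely many such constants.

On the rooms, $\log(1/\varrho)\le C+2N+\log_+(1/\delta)$, where $\delta$ is the distance to the boundary of the room. On the tubes the same holds with $C_k+\log(1/\eta)$ in place of $C+2N$. Hence
$$\int_{\mathcal O_k}\psi\big(\log(1/\varrho)\big)\,d\mu\le Cp\big(1+\psi(N)\big)+C_k\sqrt\eta ,$$
which is summable in $k$. The total mass of $\mu$ is finite as well.

*2. The spectral gap.* Let $g\in\mathcal F$ have means $g_v$ and $g_o$ on the rooms of $\mathcal O_k$, and put $e_k=\int_{\mathcal O_k}|Dg|^2d\mu$. By the Poincaré inequality and Sobolev extension from the rooms, there is $\tilde g\in H^1(\mathcal O_k)$ that equals these means on the rooms and satisfies
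$$\|g-\tilde g\|^2_{H^1(\mathcal O_k)}\le C_k\,\eta\,e_k.\tag{19}$$
The energy of $\tilde g$ in the tubes leading to $R_o$ is at least $q\sum_v(g_v-g_o)^2$. By (19), this sum is at most $(2+C_k\eta)e_k$. The Poincaré inequalities on the rooms and on $\mathcal O_k$ then give
$$\int_{\mathcal O_k}(g-g_o)^2\,d\mu\le(2+C_k\eta)\,e_k\le3e_k .$$
The means $g_o$ belonging to $k$ and $k+1$ differ by at most $C(\eta_k+\eta_{k+1})^{1/2}\|Dg\|_2$, which is summable. Therefore $\inf_{z\in\mathbb R}\|g-z\|_2^2\le C\|Dg\|_2^2$, which is the spectral gap.

*3. Approximate eigenfunctions.* For non-empty $S\subseteq\{1,\dots,N\}$, let $\chi_S(v)=\prod_{i\in S}v_i$ and $\chi_S(o)=0$, and put $\lambda_S=1+|S|$. Let $f_S\in\mathcal F$ equal $\chi_S$ on the rooms, minimise the energy in the tubes, and vanish outside $\mathcal O_k$. Then $|f_S|\le1$ and $\|f_S\|_{\mathcal F}\le C_k$. The minimising property and $\sum_v\chi_S(v)=0$ give
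$$\int_{\mathcal O_k}Df_S\cdot D\tilde g\,d\mu=\sum_{e=\{v,v'\}}\gamma_e\big(\chi_S(v)-\chi_S(v')\big)(g_v-g_{v'})=\lambda_S\,q\sum_v\chi_S(v)\,g_v .$$
Now $Df_S=0$ on the rooms, and the tubes have mass at most $C_k\eta$. So (19) implies
$$|\mathcal E_\theta(f_S,g)-\lambda_S\langle f_S,g\rangle|\le C_k\sqrt\eta\,\|g\|_{\mathcal F}.$$
Take $g=P_sf_S$, for which $\|g\|_{\mathcal F}\le\|f_S\|_{\mathcal F}$. The function $y(s)=\langle f_S,P_sf_S\rangle$ then satisfies $|y'+\lambda_Sy|\le C_k\sqrt\eta$ and $|y(0)-p|\le C_k\eta$. Hence
$$\sup_{s\ge0}\big|\langle f_S,P_sf_S\rangle-pe^{-(1+|S|)s}\big|\le C_k\sqrt\eta.\tag{20}$$

*4. A test.* Let $G$ be the event that $X_0\in R_v$ and $X_s\in R_{v'}$ for some sign vectors $v,v'$. On $G$ put $\zeta=(v_iv_i')_{i\le N}$. Let $\pi_s$ be the law of $N$ independent signs with mean $e^{-s}$.

By (20), the measures $\mathbb P_\theta(G,\zeta\in\cdot\,)$ and $pe^{-s}\pi_s$ have the same Fourier coefficients at all $S\ne\emptyset$, up to an error $C_k\sqrt\eta$. Both have total mass at most $p$. Fourier inversion on $\{\pm1\}^N$ gives, for every set $B$ of sign vectors and every $s\ge0$,
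$$\big|\mathbb P_\theta(G,\zeta\in B)-pe^{-s}\pi_s(B)\big|\le p\,2^{-N}|B|+p/k .$$

Choose $B=\{\zeta:\sum_i\zeta_i>Ne^{-\Delta}\}$, so that $2^{-N}|B|\to0$ as $k\to\infty$, and let $n=N_k$. Sampling at distance $\Delta$ under $\theta+h/\sqrt n$ is the same as sampling at distance $\Delta'=\Delta(1+N^{-1/2})$ under $\theta$. By the central limit theorem, with $\xi$ standard normal,
$$\pi_\Delta(B)\to\frac12,\qquad\pi_{\Delta'}(B)\to\Pr\Big(\xi>\frac{\Delta e^{-\Delta}}{\sqrt{1-e^{-2\Delta}}}\Big)<\frac12 .$$

Count the observed transitions for which $G$ occurs and $\zeta\in B$. For large $k$, the expected counts under the two hypotheses differ by at least a positive multiple of $np_k=k$. By the spectral gap, both variances are $O(np_k)=O(k)$. Chebyshev's inequality gives tests whose two error probabilities tend to zero along $n=N_k$. This proves Theorem 3. ∎
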